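# Short proofs for bottleneck capacity expansion problems with general budget constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bottleneck capacity expansion problem, BCEP, the capacities of $n$ elements may be raised within a budget, and the smallest capacity in a feasible set is to be made as large as possible. We give short proofs of the two principal running time bounds of Burkard, Klinz and Zhang. The first concerns algebraic budget constraints, classes of cost functions with a bounded number of jumps and intersections, and a subroutine which only composes and compares costs. We obtain it, under the original assumptions, from a version of Megiddo's method which maintains no search interval. The second concerns Newton's method for a sum budget and piecewise affine-linear costs. Here we replace the convergence analysis by a count of subset sums. The count shows that the unmodified method needs $O(n\log n)$ iterations, where the original bound was $O(n^2\log^2 n)$.

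**Keywords:** Capacity expansion, bottleneck problem, parametric search, Newton's method, distinct subset sums.

**Mathematics Subject Classification.** 90C27, 90C31, 90C32.

## 1. Introduction

A route through a network carries only as much as its weakest link. A planner with limited means must therefore decide which route to upgrade, and to what level. The means may be money, which adds up over the links, or time, for which only the slowest upgrade counts. Burkard, Klinz and Zhang [3] captured these variants in one algebraic model, the BCEP. They reduced it to an ordinary optimization problem in two ways: by parametric search in the general case [3, Theorem 3.1], and by Newton's method for sum budgets and continuous piecewise affine-linear costs [3, Theorem 4.1].

We prove both theorems from the definitions. The only external result used is that a median of $m$ numbers can be found in $O(m)$ steps [2].

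The two simplifications differ in kind. For the general theorem the method remains Megiddo's, and the saving lies in the argument. Each comparison is answered independently of all others, and one observation covers jumps, unattained optima and unbounded instances. For Newton's method the argument is different from the earlier ones and gives a stronger result. The differences of consecutive Newton lines have distinct subset sums, so $k$ Newton steps force $2^{k-1}\le k^n$.

**Outline of the paper.** Section 2 contains the model, a discussion of earlier proofs and the parametric form of the problem. The general theorem is proved in Section 3. Newton's method is analysed in Section 4, which does not depend on Section 3. Section 5 ends with an open question.

## 2. Bottleneck capacity expansion problems

### 2.1. The algebraic model

Let $E$ be a set of $n\ge 2$ elements with capacities $\widehat c_e\ge 0$, and let $\mathcal F$ be a nonempty family of nonempty subsets of $E$. Costs lie in a totally ordered commutative semigroup $(H,\oplus,\preceq)$ with neutral element $0$, in which $x\preceq y$ implies $x\oplus w\preceq y\oplus w$. Raising $e$ to level $t$ costs $f_e(t)$, where $f_e:\mathbb R_0^+\to H$ is nondecreasing and vanishes for $t\le\widehat c_e$. Given a budget $B\succeq 0$, the BCEP asks for $F\in\mathcal F$ and capacities $c_e\ge \widehat c_e$ which

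$$\text{maximize }\ \min_{e\in F}c_e\quad\text{subject to}\quad\bigoplus_{e\in F}f_e(c_e)\preceq B.$$

A *step* is an elementary arithmetic operation, or a composition or comparison of two elements of $H$.

### 2.2. Previous and related results

The work [3] generalizes results of Zhang *et al.* [12] for linear costs. Its general theorem rests on the parametric search of Megiddo [7], which runs a subroutine on functions while shrinking an interval around the unknown optimum. Later accounts are given by Agarwal and Sharir [1] and by van Oostrum and Veltkamp [8]. In Section 3 we retain Megiddo's simulation and the median search of [3]. Recording the best value tested is also a familiar device in parametric search.

Newton's method for fractional problems goes back to Dinkelbach [5]. The bound of $O(n^2\log^2 n)$ iterations is not proved in [3], but is taken from Radzik [9] (see also [10]). Wang *et al.* [11] lowered it to $O(n^2\log n)$. Dadush *et al.* [4] gave a simpler analysis and the bound $O(n\log n)$ for a modified method with a look-ahead step. They show that a Bregman divergence halves in every two iterations, and then apply a lemma of Goemans on geometrically decreasing signed subset sums (see [10]).

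Section 4 needs no look-ahead step, no rate of convergence and no form of Goemans' lemma. Its final count is the classical pigeonhole argument for sets with distinct subset sums, as used for instance by Lev and Yuster [6]. To our knowledge, the observation that Newton's method produces such a set is new, as is the resulting bound for the unmodified method.

### 2.3. Parametric reformulation

Put $f_F=\bigoplus_{e\in F}f_e$. We say that $F$ *affords* the level $t\ge0$ if $f_F(t)\preceq B$, and that $t$ is *affordable* if some $F\in\mathcal F$ affords it. The level $0$ is affordable, and so is every level below an affordable one.

If $F$ and $c$ respect the budget, then $F$ affords $\min_{e\in F}c_e$ by monotonicity. Conversely, if $F$ affords $t$, then the capacities $c_e=\max\{t,\widehat c_e\}$, $e\in F$, respect the budget. Thus we have to find

$$t^*=\sup\{t : t\text{ is affordable}\}\in[0,\infty],$$

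together with a set which affords $t^*$ if there is one. To *test* a level $t$, we solve

$$\min_{F\in\mathcal F}f_F(t) \tag{1}$$

and compare the result with $B$.

Let $S$ be a finite set of levels. Let $s$ be the largest affordable member of $S\cup\{0\}$, and let $s'$ be the next larger member of $S\cup\{\infty\}$. We call the open interval $(s,s')$ the *bracket* of $S$. It contains no point of $S$, and every affordable level is smaller than $s'$.

**Lemma 1.** *The bracket of an unsorted list of $m\ge1$ levels can be found with $O(\log(m+1))$ tests and $O(m)$ further steps.*

*Proof.* Test a median. If it is affordable, so are all smaller levels. If it is not, no larger level is. Discard the levels thus classified and repeat. Each round at least halves the list, so the medians cost $O(m+m/2+\cdots)=O(m)$ steps. □

## 3. A Megiddo-type approach for general budget constraints

### 3.1. Technical preliminaries

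The cost functions belong to a class $\mathcal M$ of nondecreasing functions which is closed under $\oplus$. A *jump* is a point of discontinuity, where $H$ carries the order topology. A *proper intersection point* of $u,v\in\mathcal M$ is a point $t$ with $u(t)=v(t)$ such that $u$ and $v$ differ everywhere on some nonempty open interval with endpoint $t$. Let $S(u,v)$ consist of these points and the jumps of $u$ and $v$. The assumptions of [3] are as follows.

**(A1)** Each set $S(u,v)$ has at most $K$ points and can be listed in $O(T_S)$ steps. The function $u\oplus v$ can be formed in $O(T_\oplus)$ steps.

**(A2)** For any given $t$, an algorithm $A$ finds an optimal set and the optimal value of (1) in $O(T_A)$ steps, including the evaluation of the costs $f_e(t)$. It handles cost values only by composing and comparing them.

As in [3], the algorithm ends by solving one inequality $u(t)\preceq B$ for one known $u\in\mathcal M$, and this operation is not charged separately. It is the BCEP for a single feasible set. Further pointwise operations which stay within $\mathcal M$ may be admitted in (A2) and treated like $\oplus$.

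**Lemma 2.** *On an open interval $I\subseteq(0,\infty)$ disjoint from $S(u,v)$, one of the relations $u\prec v$, $u=v$, $u\succ v$ holds throughout.*

*Proof.* By continuity, the subsets of $I$ on which $u\prec v$ and $u\succ v$ are open. If a component of either set had an endpoint in $I$, that endpoint would belong to neither set and would be a proper intersection point. Hence each of the two sets is empty or equal to $I$. □

### 3.2. The algorithm and its analysis

1. Run $A$ on the functions $f_e$. Whenever it compares $u$ with $v$, answer with the relation that holds on the bracket of $S(u,v)$.
2. Let $F$ be the output, and let $a$ be the largest left end of a bracket used ($a=0$ if there is none). Return the larger of $a$ and $\sup\{t: f_F(t)\preceq B\}$.

*Correctness.* Left ends of brackets are affordable, so every left end is smaller than every right end. Any finitely many brackets therefore have a common point. By Lemma 2, the run in Step 1 agrees, up to any moment, with the ordinary run of $A$ at each point common to the brackets used so far. In particular, it stops after $O(T_A)$ operations.

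An affordable level $t>a$ lies in all the brackets. Hence $F$ is the output of $A$ at $t$, and so $F$ affords $t$. Since $a$ is affordable, we obtain

$$\{t: t\text{ is affordable}\}=[0,a]\cup\{t: f_F(t)\preceq B\}. \tag{2}$$

Thus Step 2 returns $t^*$. If $t^*$ is attained, it is afforded by $F$ or by the set obtained from testing $a$.

*Running time.* There are $O(T_A)$ compositions, including those which form $f_F$, and each costs $O(T_\oplus)$ steps. There are $O(T_A)$ comparisons, and by Lemma 1 each bracket costs $O(T_S+K+T_A\log(K+1))$ steps. The relation on a bracket is read off at one of its points, by repeating numerically the compositions made so far. This takes $O(T_A)$ steps, which the previous bound covers if $K\ge1$. If $K=0$, every bracket is $(0,\infty)$, and Step 1 is a single ordinary run at $t=1$.

This proves Theorem 3.1 of [3].

**Theorem 3.1.** *Let the cost functions belong to a class $\mathcal M$ which is closed under $\oplus$, and assume (A1) and (A2). With steps counted as in Section 3.1, the BCEP can be solved in*

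$$O\big(T_A(T_A\log(K+1)+T_S+K+T_\oplus)\big)$$

*steps.*

If the functions which occur are piecewise affine-linear with at most $L\ge2$ breakpoints, then $K$, $T_S$ and $T_\oplus$ are $O(L)$. This gives the bound $O(T_A^2\log L+T_AL)$ of [3, Theorem 3.2].

The term $[0,a]$ in (2) cannot be omitted. Take $\mathcal F=\{\{e_1\},\{e_2\}\}$ and $B=1$. Let $f_{e_1}(t)=3$ for $t>2$ and $f_{e_2}(t)=2$ for $t>1$, both functions being zero elsewhere. Their bracket is $(2,\infty)$, so $F=\{e_2\}$. This set affords no level above $1$, whereas $t^*=a=2$.

## 4. A Newton approach for sum budget constraints and piecewise affine-linear cost functions

Now let $(H,\oplus,\preceq)=(\mathbb R,+,\le)$. Each $f_e$ is continuous from the left and piecewise affine-linear, with at most $L\ge1$ breakpoints listed in increasing order. This includes the continuous functions of [3, Section 4]. Let $T\ge n$ bound the time needed to minimize $\sum_{e\in F}\gamma_e$ over $\mathcal F$ for given weights $\gamma_e\ge0$. The operations of this subroutine are unrestricted.

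### 4.1. The algorithm

First compute the bracket $(s,s')$ of the set of all breakpoints. Let $g_e:\mathbb R\to\mathbb R$ be the affine function which agrees with $f_e$ on $(s,s')$. The unspent budget of $F$ is described there by the nonincreasing affine function

$$\ell_F=B-\sum_{e\in F}g_e .$$

1. Put $\tau_1=s$ and $i=1$.
2. Find $F_i\in\mathcal F$ which maximizes $\ell_F(\tau_i)$, and write $\ell_i=\ell_{F_i}$.
3. If $\ell_i(\tau_i)\le0$ or $\ell_i$ is constant, stop with $\tau=\tau_i$.
4. Let $\tau_{i+1}$ be the zero of $\ell_i$, increase $i$ by one and return to Step 2.

Under the assumptions of [3, Section 4], this is exactly the algorithm given there. Termination is shown in Section 4.2.

*Correctness.* Suppose that $t^*<\infty$. Choose a level $b$ which is not affordable and such that $f_e=g_e$ on $(s,b]$ for all $e$. If $s'$ is finite, $b=s'$ will do by left continuity. Otherwise any $b>t^*$ will do. Then $\ell_F(b)<0$ for every $F$.

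Consequently, whenever $\ell_i(\tau_i)>0$, the function $\ell_i$ has a zero in $(\tau_i,b)$, and $F_i$ affords this zero. The final level $\tau$ is therefore affordable and satisfies $\ell_F(\tau)\le0$ for every $F$. So all $\ell_F$ are negative on $(\tau,b]$, and $\tau=t^*$.

It follows that a test of $\tau+1$ decides whether $t^*=\infty$. If $t^*$ is finite, a test of $\tau$ supplies an optimal set.

### 4.2. Counting the iterations

Suppose that Step 4 has been executed $k\ge1$ times. Then $\ell_1,\dots,\ell_k$ are strictly decreasing, $\tau_1<\dots<\tau_{k+1}$, and

$$\ell_i(\tau_{i+1})=0\quad(i\le k),\qquad \ell_i(\tau_i)\ge\ell_{i+1}(\tau_i)\quad(i<k). \tag{3}$$

**Lemma 3.** *We have $2^{k-1}\le k^n$.*

*Proof.* Put $d_j=\ell_j-\ell_{j+1}$ for $1\le j<k$. By (3),

$$d_j(\tau_j)\ge0\qquad\text{and}\qquad d_j(\tau_{j+1})=-\ell_{j+1}(\tau_{j+1})<0 .$$

As $d_j$ is affine, $d_j(t)\ge0$ for all $t\le\tau_j$. Fix $i<k$ and take $t=\tau_{i+1}$. Since $t\le\tau_k$, we have $\ell_k(t)>0$, and telescoping gives

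$$\sum_{j=i+1}^{k-1}|d_j(t)|=\ell_{i+1}(t)-\ell_k(t)<\ell_{i+1}(t)=|d_i(t)|. \tag{4}$$

Hence the $2^{k-1}$ functions $\sum_{j\in J}d_j$, $J\subseteq\{1,\dots,k-1\}$, are distinct. Indeed, if $i$ is the first index in which two sets $J$ differ, then by (4) their sums differ at $\tau_{i+1}$.

On the other hand,

$$d_j=\sum_{e\in F_{j+1}}g_e-\sum_{e\in F_j}g_e .$$

Suppose that $g_e$ has coefficient $+1$ in $p$ of these expressions and $-1$ in $q$ of them. Its coefficient in any subset sum is then an integer in $[-q,p]$, which leaves $p+q+1\le k$ possibilities. So there are at most $k^n$ different subset sums. □

Since $\log_2k\le2\sqrt{k-1}$, the inequality $k-1\le n\log_2k$ gives $k\le4n^2+1$. Substituting this back, we get

$$k\le1+n\log_2(4n^2+1). \tag{5}$$

*Running time.* Each iteration takes $O(T)$ time. By Lemma 1, the bracket requires $O(\log(nL))$ tests and $O(nL)$ further steps. For each test the costs $f_e(t)$ are evaluated by binary search among their breakpoints. These evaluations take $O(n\log^2(nL))=O(nL+n^2)$ steps in total, and $n^2\le Tn$.

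We have proved the following stronger form of [3, Theorem 4.1], where the last term is $Tn^2\log^2n$.

**Theorem 4.1.** *Consider the BCEP over $(\mathbb R,+,\le)$ with left continuous, piecewise affine-linear cost functions, each having at most $L$ breakpoints. Suppose that nonnegative linear objectives can be minimized over $\mathcal F$ in time $T\ge n$. Then the Newton approach solves the problem in*

$$O\big(T\log(nL)+nL+Tn\log n\big)$$

*time.*

The proof of Lemma 3 makes no use of the signs of the coefficients of the individual $g_e$. Thus (5) also holds for Newton's method, started at or below the optimal value, for every linear fractional combinatorial problem

$$\max_{F\in\mathcal F}\ \frac{B-\sum_{e\in F}\beta_e}{\sum_{e\in F}\alpha_e}$$

with real data and positive denominators. One takes $g_e(t)=\alpha_et+\beta_e$.

## 5. Conclusion

Each of the two bounds of Burkard, Klinz and Zhang follows from one observation. In the parametric search, every affordable level above all left ends lies in all brackets. In Newton's method, each difference of consecutive lines outweighs all later differences together at a suitable point.

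The set $\{0,1\}^n$ contains $\Omega(n\log n)$ vectors with distinct subset sums [6], so distinctness alone is unlikely to give a better order than (5). We leave open whether $O(n)$ Newton iterations always suffice for the nonnegative, nondecreasing costs of the BCEP.
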